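# Reward Identifiability from Comparisons with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward learning from preferences usually assumes that the labeller's errors follow a known law. We ask what can be learnt when no such law is given. Each transition pays a random reward with its own unknown distribution, and the labeller reports which of two trajectories has the larger sampled return. Such comparisons can favour the trajectory with the lower expected return. Nevertheless, outside a trivial case, one atomless reward on a loop through the initial state is enough for them to determine the discount rate, and the expected reward up to scaling and potential shaping. If that reward has a density and tails are light, comparisons of fragments determine *every reward distribution* up to a common scale. Comparisons of complete trajectories have a further invariance, which extends potential shaping to all cumulants. Counterexamples mark the limits of these results.

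## 1. Introduction

Reward functions are often learnt by asking a person which of two behaviours is better (Christiano et al., 2017). What the answers reveal depends on how the person errs. Skalse et al. (2023) show that comparisons with Boltzmann noise carry enough cardinal information to compute an optimal policy, whereas noiseless comparisons may not. They caution that the positive result depends on the form of the noise. Their proof recovers differences of returns by inverting a known logistic function.

We ask whether the learner needs to know the noise at all. Suppose that every transition pays a random reward, and that the labeller prefers the larger *sampled* return. The randomness may belong to the task or to the labeller's perception, and its distribution may vary arbitrarily between transitions. Skalse et al. mention this data source in passing (their Appendix E.3), but do not analyse it. It includes their noiseless comparisons and, as we show, their Boltzmann comparisons of trajectories.

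At first sight it is a poor source. A sure reward of 1 beats a 10% chance of 100 nine times out of ten. In general, the probability of winning is not any function of the difference in expected return. Yet, provided that two loops of equal length through the initial state differ in expected return, we prove the following.

- One atomless reward on a loop suffices to identify the discount rate, and the expected reward up to scaling and shaping (§3.1). Only finite means are needed.
- One reward with a density on a loop suffices to identify all light-tailed reward distributions up to scale, from comparisons of fragments (§3.2).
- Comparisons of complete trajectories are also invariant to a new class of transformations. For Gaussian, logistic and similar noise, we find their invariances exactly (§3.3).

To see why, give two trajectories the same long prefix. The noise on the two copies of the prefix acts as a symmetric random threshold, which is wide compared with the discounted remainder. If this threshold is locally uniform, the probability of winning is linear in the remainder to first order, so the labeller behaves as if risk neutral. Higher-order terms reveal higher moments. Our main technical step shows that atomless noise, however singular, always accumulates into a threshold that is uniform enough (Lemma B.1).

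### 1.1. Related Work

The closest work is that of Skalse et al. (2023), whose framework we use. Knox et al. (2022) also show that noiseless comparisons can fail to determine an optimal policy. Kettering and Kochov (2022) obtain cardinal uniqueness from noiseless preferences over deterministic streams, if the agent is sufficiently patient. Our main theorems hold for every discount rate.

Comparing noisy utilities goes back to Thurstone (1927). Yellott (1977) showed that paired comparisons need not identify a common noise distribution, since only the difference of two draws matters. This ambiguity reappears in Theorem 3.3. When the noise varies between alternatives, there are strong negative results. Mean restrictions do not identify binary response models (Manski, 1988), and comparisons with hidden context do not identify expected utility (Siththaranjan et al., 2024). Econometricians restore identification by assuming a common noise distribution (Matzkin, 1992), or an observed regressor with a known effect and large support (Lewbel, 2000). We need neither, because the sequential structure takes their place. The idea that background noise can align a comparison with expected value also appears in Pomatto et al. (2020), where the noise is constructed to suit the two gambles.

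Lemma B.1 concerns the Fourier transform of a random geometric series. For finitely supported increments, Shmerkin (2019) gives a precise result under a separation condition, which we use in §4.1. To our knowledge, the statement for arbitrary atomless increments is new. Its proof uses a standard pruning of trees, a conditioning idea familiar from Hochman (2022), and a countability argument in the spirit of Pisot (1938).

### 1.2. Preliminaries

We consider a finite Markov decision process with one initial state $o$, from which every state is reachable. All transitions, fragments and trajectories are assumed to be possible. We define rewards on possible transitions only, so masks can be ignored. A *path* is a finite fragment, possibly empty, or an infinite trajectory. A *loop* is a nonempty fragment from $o$ to $o$. We write concatenation as juxtaposition.

A *stochastic reward* $R$ assigns to each transition $x$ the distribution of an integrable random variable $X_x$. Its *expected reward* is $\bar R(x)=\mathbb E X_x$. A *model* is a pair $M=(R,\gamma)$ with $\gamma\in(0,1)$. The *sampled return* of a path $\eta=x_0x_1\cdots$ is

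$$G(\eta)=\sum_t\gamma^tX_t,$$

where the $X_t$ are independent and $X_t$ is distributed as $X_{x_t}$. We write $\bar G(\eta)$ for its mean. Primes denote the objects of a second model $M'$.

A model is *non-trivial* if two loops of equal length have different expected returns. It has *atomless noise* if some transition on a loop has an atomless reward. It has a *noise density* if some transition on a loop has an absolutely continuous reward. In both cases the other rewards may be discrete or deterministic. Finally, a model is *light-tailed* if every $K_x(z)=\log\mathbb E e^{zX_x}$ is finite near $z=0$.

## 2. Framework

### 2.1. Sampled Comparisons

**Definition 2.1.** The *sampled comparison* of paths $\eta_1,\eta_2$ is the probability

$$\mathbb P\big(G(\eta_1)\le \tilde G(\eta_2)\big),$$

where $\tilde G$ uses independent draws. The data source $\preceq^\zeta_{\rm s}$ consists of these probabilities for all pairs of fragments. The data source $\preceq^\xi_{\rm s}$ consists of them for all pairs of trajectories from $o$.

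Deterministic rewards give noiseless comparisons. Boltzmann comparisons arise from a known decomposition of the Gumbel distribution (Cardell, 1997).

**Proposition 2.2.** *For each $\gamma$ and each $\beta>0$, there is a light-tailed noise whose addition to every transition of a deterministic reward makes $\preceq^\xi_{\rm s}$ equal to the Boltzmann comparisons at inverse temperature $\beta$. Its characteristic function decays exponentially.*

### 2.2. Reward Transformations

*Positive scaling* replaces every $X_x$ by $rX_x$, for one constant $r>0$. Our second transformation extends the potential shaping of Ng et al. (1999).

**Definition 2.3 (Cumulant Shaping).** Let $R$ and $R'$ be light-tailed. Then $R'$ is produced by *cumulant shaping* of $R$ if there are functions $\Phi_s$, real-analytic near $0$ and vanishing at $0$, such that

$$K'_x(z)=K_x(z)+\Phi_{s'}(\gamma z)-\Phi_s(z)$$

near $0$, for every transition $x=(s,a,s')$. The shaping is *odd-initial* if $\Phi_o$ is an odd function.

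Thus the $k$th cumulant undergoes potential shaping with discount $\gamma^k$. Linear functions $\Phi_s$ give ordinary potential shaping. For another example, suppose that every reward contains an independent summand distributed as $N$. Replacing $N$ by $-N$ is odd-initial cumulant shaping.

## 3. Invariances of Sampled Comparisons

Proofs for this section are in Appendices B and C.

### 3.1. Expected Rewards

**Theorem 3.1.** *Let $M$ and $M'$ be non-trivial models with atomless noise.*

1. *If they have the same $\preceq^\xi_{\rm s}$, then $\gamma'=\gamma$, and $\bar R'$ is produced from $\bar R$ by positive scaling and potential shaping.*
2. *If they have the same $\preceq^\zeta_{\rm s}$, then $\gamma'=\gamma$ and $\bar R'=r\bar R$ for some $r>0$.*

Neither conclusion about $\bar R'$ can be strengthened, because the listed transformations preserve the respective data. With fragments, atomlessness can be checked from the data: $X_x$ is atomless exactly when the sampled comparison of $x$ with itself equals $1/2$.

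By Proposition 2.2, the theorem applies to Boltzmann comparisons of trajectories. A learner who knows only that there is atomless noise loses just the scale of the reward.

### 3.2. Comparisons of Fragments

**Theorem 3.2.** *Let $M$ and $M'$ be non-trivial and light-tailed, and let $M$ have a noise density. They have the same $\preceq^\zeta_{\rm s}$ if and only if $\gamma'=\gamma$ and $R'$ is produced from $R$ by positive scaling.*

No regularity is required of the distributions in $M'$ beyond their tails. The proof also gives a direct way to read off expected returns. Let $c$ be a loop containing a reward with a density, let $\omega=ccc\cdots$, and let $\lambda=\gamma^{|c|}$. There is a constant $\kappa>0$ such that, for every path $\eta$ from $o$,

$$\mathbb P\big(G(\omega)\le\tilde G(c^T\eta)\big)=\tfrac12+\kappa\lambda^T\big(\bar G(\eta)-\bar G(\omega)\big)+O(\lambda^{3T}).\tag{1}$$

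### 3.3. Comparisons of Trajectories

A fragment can stop early, which exposes the noise that its continuation would have carried. Complete trajectories cannot, so noise common to all of them is harder to see.

**Theorem 3.3.** *Let $M$ and $M'$ be non-trivial and light-tailed. Let $M$ have a noise density, and let $M'$ have atomless noise.*

1. *If $\gamma'=\gamma$ and $R'$ is produced from $R$ by positive scaling and odd-initial cumulant shaping, then the models have the same $\preceq^\xi_{\rm s}$.*
2. *If they have the same $\preceq^\xi_{\rm s}$, then $\gamma'=\gamma$, and $R'$ is produced from $R$ by positive scaling and cumulant shaping.*
3. *If some reward on a loop in $M$ has an exponentially decaying characteristic function, then the shaping in (2) is odd-initial. In this case, (1) gives the invariances exactly.*

*The conclusion of (3) can fail for Laplace noise.*

Part (3) covers Gaussian, logistic and Gumbel noise, and the noise of Proposition 2.2.

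### 3.4. Position in the Reward Learning Lattice

On the models of Theorem 3.1, both sources determine the order of lotteries over trajectories by expected return. They therefore determine the optimal policies, which noiseless comparisons in general do not.

On the models of Theorem 3.2, fragment comparisons determine the return distribution of every policy up to one common scale. They therefore also suffice for optimising a quantile or the conditional value at risk. No data source computed from expected rewards has this property.

## 4. Additional Results

Proofs for this section are in Appendix D.

### 4.1. Discrete Rewards

Atoms are harmless if ties are rare enough relative to the discount.

**Theorem 4.1.** *Let $M$ and $M'$ be non-trivial, and let $c$ be a loop. Suppose that each model satisfies the following, with $\lambda=\gamma^{|c|}$:*

1. *$\gamma$ is rational, and $G(c)$ takes finitely many values, all rational;*
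2. *for every $n$, distinct sequences $z_0,\dots,z_{n-1}$ of these values have distinct sums $\sum_t\lambda^tz_t$;*
3. *$\mathbb P(G(c)=\tilde G(c))\le\lambda$.*

*Then both conclusions of Theorem 3.1 hold.*

For example, take a self-loop with rewards in $\{0,\dots,99\}$ and $\gamma=0.99$. Condition (2) follows from the rational root theorem, and (3) asks only that two draws differ with probability at least $0.01$.

### 4.2. Limits of Identification

**Theorem 4.2.** *In each of the following cases, there are two models that have the stated data in common but have no optimal policy in common.*

1. *All sampled comparisons, with one state, $\gamma<1/m$ for an integer $m\ge3$, and finitely supported rewards, one of which has tie probability $1/m$.*
2. *All comparisons of fragments of length at most $L$, with one state, any $L$ and $\gamma$, and bounded rewards that all have densities.*
3. *All sampled comparisons, with no loop through $o$, any $\gamma$, and bounded rewards that all have densities.*

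*Moreover, Theorem 3.2 fails if light tails are weakened to finiteness of all moments.*

For rational $\gamma$, the models in (1) can be chosen to satisfy every hypothesis of Theorem 4.1 except the last. That threshold is therefore sharp at every tie probability $1/m$ with $m\ge 3$. Some non-triviality condition is also needed, since atomless rewards that are symmetric about zero make every comparison of nonempty paths a fair coin.

## 5. Discussion

### 5.1. Limitations and Future Work

We assume that draws are independent across time and between the two paths. A labeller who recognises a shared prefix and ignores it falls outside the model, as does one whose errors persist through an episode.

Our results concern infinite data. The signal in (1) shrinks geometrically with the length of the prefix, and higher cumulants appear at still smaller orders. We do not determine the optimal sample complexity.

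Two identification questions remain open. We do not know whether atomless noise without a density determines the full distributions. We also lack an explicit description of which cumulant shapings preserve trajectory comparisons when Theorem 3.3(3) does not apply.

### 5.2. Conclusion and Implications

In tasks with loops, the cardinal information in noisy comparisons does not depend on knowing the noise distribution. Independent noise at each step is enough, and under mild conditions its distributions are identified too. The design of the comparisons matters. No fixed bound on their length is sufficient for all models, and fragments of unequal length can reveal risk that complete trajectories conceal.

## A. Directory of Results

All rows concern non-trivial models, and in all of them $\gamma$ is determined. The last two rows assume light tails.

| Noise on a loop | Fragments determine | Trajectories determine | Theorem |
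|---|---|---|---|
| Atomless, or discrete as in §4.1 | $\bar R$ up to scaling | $\bar R$ up to scaling and potential shaping | 3.1, 4.1 |
| With a density | $R$ up to scaling | $R$ up to scaling and at most cumulant shaping | 3.2, 3.3 |
| Exponentially decaying characteristic function | $R$ up to scaling | $R$ up to scaling and odd-initial cumulant shaping | 3.2, 3.3 |

## B. Properties of Discounted Noise

For a path $\eta$, let $\varphi_\eta(u)=\mathbb Ee^{iuG(\eta)}$. Independence gives $\varphi_{\zeta\eta}(u)=\varphi_\zeta(u)\varphi_\eta(\gamma^{|\zeta|}u)$. Fix a loop $c$, and put

$$\omega=ccc\cdots,\qquad \lambda=\gamma^{|c|},\qquad \psi=\varphi_\omega,\qquad J_T=\int_{|u|\le\lambda^{-T}}|\psi(u)|^2\,du .$$

Then

$$\psi(u)=\prod_{t\ge0}\varphi_c(\lambda^tu)=\varphi_{c^T}(u)\,\psi(\lambda^Tu).\tag{2}$$

Call $c$ *diffuse* if $J_T=e^{o(T)}$. In that case $G(\omega)$ is atomless, by Wiener's theorem. Constants $C$ below never depend on $T$.

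**Lemma B.1.** *If $G(c)$ is atomless, then $c$ is diffuse.*

*Proof.* Suppose not. Then there is $\epsilon>0$ such that $\int_0^U|\psi|^2\ge U^{2\epsilon}$ for arbitrarily large $U$. Fix an integer $D\ge1/\lambda$ with $D^{\epsilon/2}\ge4$. A *cell of level $i$* is an interval $[nD^i,(n+1)D^i)$, and $n$ is its index.

For infinitely many $N$, at least $D^{\epsilon N}$ cells of level $0$ in $[0,D^N)$ contain a point $u$ with

$$|\psi(u)|^2\ge D^{-N}.\tag{3}$$

Indeed, the remaining cells contribute at most $1$ to the integral. Choose one such point in each of these cells. We will build from them a random frequency $v$ for which $\mathbb E|\varphi_c(v)|^2$ is bounded below but also tends to zero.

*Step 1: prune the points to a uniform binary tree.* For $i=0,\dots,N-1$ in turn, keep the occupied cells of level $i$ whose indices have the more common parity. If at least half of these are alone in their parent, keep only those. Otherwise, keep exactly two in each parent that has at least two, discard the rest, and put $i$ in a set $B_N$.

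The number of occupied cells falls from one level to the next by a factor of at most $4$ in the first case, and at most $4D$ in the second. Hence $1\ge D^{\epsilon N}4^{-N}D^{-|B_N|}$, so $|B_N|\ge\epsilon N/2$.

Let $u$ be uniform on the surviving points. For $i\in B_N$, every occupied cell of level $i+1$ splits into two equally likely parts at distance at least $D^i$.

*Step 2: choose a random scale.* Let $B_N^k=B_N+\{1,\dots,k\}$. Pass to a subsequence along which $|B_N^k|/N$ converges for every $k$. The limits $\alpha_k$ increase to some $\alpha\in(0,1]$. Choose $k_N\to\infty$ so slowly that $|B_N^{k_N}|/N\to\alpha$, and let $j$ be uniform on $B_N^{k_N}$, independently of $u$.

This set is a union of integer intervals of length at least $k_N$, so it is asymptotically invariant under any fixed shift. Thus, for fixed $m$ and $k$,

$$\mathbb P(j+m\notin B_N^k)\longrightarrow p_k:=1-\alpha_k/\alpha.\tag{4}$$

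The limit does not depend on $m$, and $p_k\to0$.

For each $i\ge0$, choose $t_i\ge 0$ with $\lambda^{t_i}\in(\lambda D^{-i},D^{-i}]$. These integers are distinct because $D\ge1/\lambda$. Put $v=\lambda^{t_j}u$. By (2) and (3),

$$\mathbb E\big[-\log|\varphi_c(v)|^2\big]\le \frac{N\log D}{|B_N|}\le\frac{2\log D}{\epsilon}.$$

Jensen's inequality gives

$$\mathbb E|\varphi_c(v)|^2\ge D^{-2/\epsilon}.\tag{5}$$

*Step 3: measure the persistence of each phase.* Let $\mathcal F_L$ be generated by $j$ and the cell of level $j+L$ containing $u$. These $\sigma$-algebras decrease with $L$, and $v$ varies by at most $D^L$ on each atom of $\mathcal F_L$. Put

$$Z_L(y)=\mathbb E[e^{ivy}\mid\mathcal F_L].$$

If $v,\tilde v$ are conditionally independent copies given $\mathcal F_L$, then $\|Z_L(y)\|_2^2=\mathbb E\cos(y(v-\tilde v))$. This is $D^L$-Lipschitz in $y$. Along a further subsequence of $N$, it therefore converges for all $L$ and $y$, to a limit $h_L(y)$. These limits decrease with $L$ to a function $h(y)\ge0$.

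*Step 4: every $y$ with $h(y)>0$ is a strict local maximum of $h$.* Let $0<|d|\le1$, choose $m$ with $D^{-m-1}<|d|\le D^{-m}$, and let $L'\ge\max(L,m)$. Write

$$e^{ivy}=Z_{L'}(y)+\big(Z_L(y)-Z_{L'}(y)\big)+\big(e^{ivy}-Z_L(y)\big).$$

Multiply by $e^{ivd}$ and condition on $\mathcal F_{L'}$. The last bracket has mean zero on each atom of $\mathcal F_L$, where $e^{ivd}$ varies by at most $|d|D^L$. Consequently,

$$\|Z_{L'}(y+d)\|_2\le\|Z_{L'}(y)Z_{L'}(d)\|_2+\|Z_L(y)-Z_{L'}(y)\|_2+2|d|D^L.\tag{6}$$

Suppose that $j+m\in B_N^k$. Then some $i\in B_N$ satisfies $j+m-k\le i<j+m$. Two independent points of an occupied cell of level $i+1$ lie in different parts with probability $1/2$. When they do,

$$\lambda D^{-k-1}\le|d(v-\tilde v)|\le1.$$

The average of $e^{ivd}$ over the cell therefore has squared modulus at most $1-\sigma_k$, where $\sigma_k=\tfrac12(1-\cos(\lambda D^{-k-1}))>0$. Since $i+1\le j+L'$, also $|Z_{L'}(d)|^2\le1-\sigma_k$ on this event.

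Insert this bound and (4) into (6), and use orthogonality of martingale differences for the middle term. Letting $N\to\infty$ and then $L'\to\infty$ gives

$$\sqrt{h(y+d)}\le\sqrt{(1-\sigma_k)h(y)+\sigma_kp_k}+\sqrt{h_L(y)-h(y)}+2|d|D^L .$$

If $h(y)>0$, choose $k$ with $p_k<h(y)$. The first term is then strictly less than $\sqrt{h(y)}$. Choosing $L$ large shows that $h(y+d)<h(y)$ for all sufficiently small $d\ne0$.

*Step 5: conclude.* A real function has only countably many strict local maxima, since each is the unique maximiser on some rational interval. So $h$ vanishes outside a countable set. Let $Y=G(c)-\tilde G(c)$, independent of $v$. It is atomless, so $h(Y)=0$ almost surely. By bounded convergence,

$$\limsup_N\mathbb E|\varphi_c(v)|^2=\limsup_N\mathbb Ee^{ivY}\le\mathbb E\sqrt{h_L(Y)}\xrightarrow[L\to\infty]{}0.$$

This contradicts (5). ∎

From now on, fix $\delta\in(0,1]$ such that $|\psi|\ge1/2$ on $[-\delta,\delta]$.

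**Lemma B.2.** *For all $T$,*
$$\int_{\mathbb R}|\varphi_{c^T}(u)|^2(1+|\lambda^Tu|)^{-3/2}\,du\le CJ_T.$$

*Proof.* The function $P=|\varphi_{c^T}|^2$ is a nonnegative characteristic function. The triangle $\Lambda(u)=(1-|u|/\ell)_+$ has a nonnegative Fourier transform. Hence $\int\Lambda(u-w)P(u)\,du\le\int\Lambda P$ for every $w$. The integral of $P$ over any interval of length $\ell$ is thus at most $2\int_{-\ell}^{\ell}P$. For $\ell=\delta\lambda^{-T}$, this is at most $8J_T$ by (2). Sum over consecutive intervals of this length. ∎

Define the *margin* $W(\eta_1,\eta_2)=\mathbb E\,\mathrm{sgn}(G(\eta_1)-\tilde G(\eta_2))$. It is a difference of two sampled comparisons. The inversion formula of Gil-Pelaez (1951) gives

$$\pi W(\eta_1,\eta_2)=\mathrm{p.v.}\!\int_{\mathbb R}\frac{\varphi_{\eta_1}(u)\overline{\varphi_{\eta_2}(u)}}{iu}\,du.\tag{7}$$

For a path $\eta$ from $o$, put

$$\Delta(\eta)=\bar G(\eta)-\bar G(\omega),\qquad q_\eta(v)=\frac{\varphi_\eta(v)-\psi(v)}{iv}.$$

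By integrability, $q_\eta$ is continuous with $q_\eta(0)=\Delta(\eta)$, and $|q_\eta(v)|\le C/(1+|v|)$.

**Lemma B.3.** *Let $c$ be diffuse, and let $T_n\ge n$ satisfy*

$$J_{T_n+j}\le e^{(n+j)/n^2}J_{T_n-n}\quad\text{for all }j\ge0.\tag{8}$$

*Then, along $T=T_n$, every path $\eta$ from $o$ satisfies*
$$\pi W(c^T\eta,\omega)=\lambda^TJ_T\big(\Delta(\eta)+o(1)\big).$$

*Proof.* Subtracting $W(\omega,\omega)=0$ in (7), we obtain

$$\pi\lambda^{-T}W(c^T\eta,\omega)=\int\varphi_{c^T}(u)\,q_\eta(\lambda^Tu)\,\overline{\psi(u)}\,du.$$

Let $\rho_T$ be the image of $|\psi(u)|^2du/J_T$ under $u\mapsto\lambda^Tu$. By (8), the mass of $[-\lambda^n,\lambda^n]$ tends to $1$, and that of $[-\lambda^{-j},\lambda^{-j}]$ is at most $e^{(n+j)/n^2}$. So the mass of each fixed annulus tends to zero. Dominated convergence over the annuli gives $\int_{|v|>\delta}|v|^{-1/2}d\rho_T\to0$.

By (2), the part of the integral with $|\lambda^Tu|\le\delta$ equals

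$$J_T\int_{-\delta}^{\delta}\frac{q_\eta}{\psi}\,d\rho_T=J_T\big(\Delta(\eta)+o(1)\big).$$

By Cauchy–Schwarz and Lemma B.2, the modulus of the remaining part is at most

$$CJ_T^{1/2}\Big(J_T\int_{|v|>\delta}|v|^{-1/2}\,d\rho_T\Big)^{1/2}=o(J_T).\qquad∎$$

## C. Proofs for Section 2 and 3 Results

### C.1. Proof of Proposition 2.2

Let $S$ be positive stable, with $\mathbb Ee^{-tS}=e^{-t^\gamma}$. Then $N=\gamma\log S$ has moment generating function $\Gamma(1-z)/\Gamma(1-\gamma z)$ for $z<1$. For independent copies, the generating function of $\sum_t\gamma^tN_t$ telescopes to $\Gamma(1-z)$, so this sum is Gumbel. The difference of two independent Gumbel variables is logistic, so $N/\beta$ is the required noise. Finally, $|\mathbb Ee^{iuN}|^2=\sinh(\pi\gamma u)/(\gamma\sinh\pi u)$ decays exponentially. ∎

### C.2. Proof of Theorem 3.1

By concatenation, choose a loop $c$ that contains an atomless reward of each model. It is diffuse in both, by Lemma B.1. The rest of this proof uses no other property of $c$.

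We use margins $W(\eta,\zeta\omega)$, where $\eta$ is a path from $o$ and $\zeta$ is a loop or is empty. Trajectory data give these when $\eta$ is a trajectory. Fragment data give them for every $\eta$, as limits of margins between truncations. The limits are valid in both models because $G(\omega)$ is atomless. Call $\eta$ *available* if the data give its margins in this way.

The sequence $J_TJ'_T$ is subexponential, so $J_TJ'_Te^{-T/n^2}$ attains a maximum over $T\ge n$. Let $T_n-n$ be a maximiser. Since both $J$ and $J'$ are nondecreasing, (8) holds for both. Lemma B.3 now gives, along $T=T_n$ and for each available $\eta$,

$$\frac{\lambda^TJ_T}{\lambda'^{\,T}J'_T}\big(\Delta(\eta)+o(1)\big)=\Delta'(\eta)+o(1).\tag{9}$$

Let $a,b$ be loops of equal length with $\bar G(a)\ne\bar G(b)$. At least one of $\Delta(a\omega)$ and $\Delta(b\omega)$ is nonzero, and we label the loops so that $\Delta(a\omega)\neq0$. Taking $\eta=a\omega$ shows that the ratio in (9) converges to some $r\ge0$. Hence $\Delta'=r\Delta$ on all available paths. As $M'$ is non-trivial, $r>0$. Taking $T$th roots of the ratio gives $\lambda=\lambda'$, so $\gamma=\gamma'$.

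Thus $\bar G'-r\bar G$ is constant on available paths. For fragment data, the empty path shows that the constant is zero. Given a transition $x$, comparing a fragment $\zeta x$ from $o$ with $\zeta$ then gives $\bar R'(x)=r\bar R(x)$.

For trajectory data, we use Lemma B.3 of Skalse et al. (2023). It states that two rewards whose returns differ by a constant on all possible initial trajectories differ by potential shaping on reachable transitions. ∎

### C.3. Recovering Higher Moments

**Lemma C.1.** *Let $M,M'$ satisfy the hypotheses of Theorem 3.3 and agree on one of the two data sources. Let $c$ contain a reward with a density in $M$ and an atomless reward in $M'$. After positive scaling of $R'$:*

1. *$\int u^k|\psi|^2du=\int u^k|\psi'|^2du$ for all $k\ge0$;*
2. *$\varphi_\eta/\psi=\varphi'_\eta/\psi'$ near $0$, for every available $\eta$.*

*Proof.* By §C.2, we have $\gamma'=\gamma$, and we may rescale $R'$ so that $\Delta'=\Delta$. Keep the loops $a,b$ from that proof.

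*Step 1: decay in $M$.* By the Riemann–Lebesgue lemma, $|\varphi_c(v)|\le\lambda^k$ for all sufficiently large $|v|$. For fixed $n$, the product $\varphi_{c^T}(u)\psi(\gamma^n\lambda^Tu)$ has at least $\log|u|/\log(1/\lambda)-C$ factors with arguments this large. Hence, for every $k$,

$$|\varphi_{c^T}(u)\,\psi(\gamma^n\lambda^Tu)|\le C_{k,n}(1+|u|)^{-k}\quad\text{uniformly in }T.\tag{10}$$

In particular, $\psi$ decays faster than every power, and $J_T$ is bounded. The ratio in (9) now tends to $1$, so $J'_T$ is bounded too. Thus $\psi'\in L^2$.

*Step 2: the data determine inner products.* Let $V$ be the space of formal real linear combinations of trajectories $\zeta\omega$, where $\zeta$ is a loop or is empty. Extend $\varphi$ linearly and $W$ bilinearly. For $f,g\in V$ and $k\ge0$, put

$$I_k(f,g)=\int(iu)^k\varphi_f(u)\overline{\varphi_g(u)}\,du .$$

For $f=\zeta\omega$ with $|\zeta|=n$, define

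$$f_T=\frac{\zeta c^Ta\omega-\zeta\omega}{\gamma^n\lambda^T\Delta(a\omega)}\in V.$$

Its coefficients are the same in both models. In either model,

$$\frac{\varphi_{f_T}(u)}{iu}=\varphi_\zeta(u)\,\varphi_{c^T}(\gamma^nu)\,\frac{q_{a\omega}(\gamma^n\lambda^Tu)}{\Delta(a\omega)}\longrightarrow\varphi_f(u)\tag{11}$$

pointwise. These functions are uniformly bounded. They are also bounded in $L^2$, by Lemma B.2, so they converge weakly in $L^2$. By (7), $\pi W(f_T,g)\to I_0(f,g)$, and likewise in $M'$. Therefore $I_0=I'_0$ on $V$.

*Step 3: decay in $M'$.* Fix $k$, and let $f=(a-b)^k\omega\in V$, expanding the concatenation distributively. Then

$$\varphi_f(v)=\psi(\gamma^{k|a|}v)\prod_{j<k}(\varphi_a-\varphi_b)(\gamma^{j|a|}v).$$

Since $|(\varphi_a-\varphi_b)(v)|\le C|v|$, the bound (10) gives $I_0(c^Tf,c^Tf)=O(\lambda^{2kT})$. By Step 2, the same holds in $M'$.

The loops $a,b$ also have different means in $M'$. So $\varphi'_f$ has no zeros on some punctured interval $0<|v|\le\delta_k$. Using $|\psi'|\le|\varphi'_{c^T}|$, we obtain

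$$\int_{\lambda\delta_k\le|\lambda^Tu|\le\delta_k}|\psi'(u)|^2du\le CI'_0(c^Tf,c^Tf)=O(\lambda^{2kT}).$$

As $k$ is arbitrary, $|\psi'|^2$ has finite moments of all orders. By Cauchy–Schwarz, so does $|\psi'|$.

*Step 4: all the forms agree.* Dominated convergence in (11) now gives $I_k(f_T,g)\to I_{k+1}(f,g)$ in both models. By induction, $I_k=I'_k$ on $V$ for every $k$. Taking $f=g=\omega$ proves (1).

*Step 5: read off Taylor coefficients.* Since tails are light, there is a convergent expansion

$$\varphi_\eta(v)/\psi(v)=1+\sum_{j\ge1}A_j(\eta)(iv)^j$$

near $0$. Where $|\lambda^Tu|$ is below a small constant, $\varphi_{c^T\eta}(u)$ equals $\psi(u)$ times this series at $\lambda^Tu$. For $g\in V$, the remaining range contributes to (7) less than every power of $\lambda^T$, because $|\varphi_g|$ has all moments. Hence, for every $k$,

$$\pi W(c^T\eta,g)-\pi W(\omega,g)=\sum_{j=1}^kA_j(\eta)\,I_{j-1}(\omega,g)\,\lambda^{jT}+O(\lambda^{(k+1)T}).\tag{12}$$

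The same expansion holds in $M'$. Comparing coefficients and using Step 4 gives

$$\big(A_j(\eta)-A'_j(\eta)\big)\,I_{j-1}(\omega,g)=0.$$

For odd $j$, take $g=\omega$, for which $I_{j-1}(\omega,\omega)=\pm\int u^{j-1}|\psi|^2\ne0$. For even $j$, take $g=\omega_T$ from Step 2 with $T$ large, since $I_{j-1}(\omega,\omega_T)\to-I_j(\omega,\omega)\ne0$. Thus all coefficients agree, which proves (2). ∎

Equation (1) is the case $g=\omega$, $k=2$ of (12), because $A_1(\eta)=\Delta(\eta)$ and $I_1(\omega,\omega)=0$.

### C.4. Proof of Theorem 3.2

Positive scaling preserves every comparison. Conversely, suppose that the fragment data agree. Comparing a transition with itself reveals whether its reward is atomless, so $M'$ has atomless noise and Lemma C.1 applies.

After rescaling, the empty path gives $\psi=\psi'$ near $0$. Hence $\varphi_\zeta=\varphi'_\zeta$ near $0$ for every fragment $\zeta$ from $o$. Dividing the identities for $\zeta x$ and $\zeta$ gives $\varphi_x=\varphi'_x$ near $0$ for every transition $x$. Light-tailed distributions are determined by their moments, so $R'=R$. ∎

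### C.5. Proof of Theorem 3.3

Write $K_\eta(z)=\log\mathbb Ee^{zG(\eta)}$.

(1) Cumulant shaping telescopes to $K'_\xi=K_\xi-\Phi_o$ for every trajectory $\xi$ from $o$. If $\Phi_o$ is odd, then $K_{\xi_1}(z)+K_{\xi_2}(-z)$ is unchanged. So is the distribution of $G(\xi_1)-\tilde G(\xi_2)$. Scaling preserves the sign of this difference.

(2) By Theorem 3.1 and Lemma C.1, we have $\gamma'=\gamma$ and, after rescaling, $K_\xi-K'_\xi$ is the same for all trajectories from $o$. Prefixing a fixed fragment from $o$ to $s$ shows that it is also the same for all trajectories from $s$. Call this function $\Phi_s$. Splitting off the first transition $x=(s,a,s')$ of such a trajectory gives

$$\Phi_s(z)=K_x(z)-K'_x(z)+\Phi_{s'}(\gamma z),$$

which is cumulant shaping.

(3) Include the given transition in $c$. Then the finite measure $|\psi|^2du$ has an exponential moment, so it is determined by its moments. Lemma C.1 gives $|\psi|^2=|\psi'|^2$. Equivalently, $K_\omega(z)+K_\omega(-z)$ is the same in both models, so $\Phi_o$ is odd.

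*The counterexample.* Take one state and two actions, with rewards $N$ and $N+1$, where $N$ has density $p(x)=\frac12e^{-|x|}$. Every return is a constant in $[0,H]$, with $H=1/(1-\gamma)$, plus noise with characteristic function

$$\psi(u)=\prod_{t\ge0}(1+\gamma^{2t}u^2)^{-1}.$$

The comparisons depend only on the restriction to $[-H,H]$ of the symmetric density with Fourier transform $|\psi|^2$.

Choose a nonzero, real, even, compactly supported function $w$ that vanishes on $[-H,H]$ and has integral zero. Building $w$ from translates of the bump $e^{-1/(1-x^2)}$ ensures that $|\hat w(u)|\le Ce^{-|u|^{1/2}/C}$ on the strip $|\mathrm{Im}\,u|\le2$. The entire function $1/\psi$ is bounded by $\exp(C\log^2(2+|u|))$. So, for small $\epsilon>0$,

$$F=(1+\epsilon\hat w/\psi^2)^{1/2}$$

is analytic on the strip, satisfies $F(0)=1$, and has $F(u)/F(\gamma u)-1=O(\epsilon(1+|u|)^{-2})$ there. By shifting the contour, this last function is the Fourier transform of a real function $e$ with $|e(x)|\le C\epsilon\exp(-2|x|)$ and $\int e=0$.

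Since $p(x-y)\le \exp(|y|)\,p(x)$, we have $|p*e|\le C\epsilon p$. Hence $p+p*e$ is a light-tailed probability density for small $\epsilon$. Using it for $N$ replaces $\psi$ by $\psi F$, and

$$|\psi F|^2=\psi^2+\epsilon\hat w .$$

The comparisons are therefore unchanged. The difference between the two expected rewards is still $1$, which forces the scale factor to be $1$. But $|\psi F|\ne|\psi|$, so the shaping is not odd-initial. ∎

## D. Proofs for Section 4 Results

### D.1. Proof of Theorem 4.1

We use the case $q=2$ of Shmerkin (2019, Theorem 6.2), which states the following. Let $\mu$ be the distribution of $\sum_{t\ge0}\lambda^tZ_t$, where the $Z_t$ are independent and identically distributed on finitely many values, with probabilities $p_i$. Suppose that, for some $Q$ and infinitely many $n$, distinct sequences of $n$ values have sums at least $Q^{-n}$ apart. Then

$$\sum_I\mu(I)^2=U^{-d+o(1)},\qquad d=\min\Big(1,\frac{\log\sum_ip_i^2}{\log\lambda}\Big),$$

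where $I$ ranges over dyadic intervals of length $1/U$.

Take $Z_t$ distributed as $G(c)$. Conditions (1) and (2) give the separation, by clearing denominators. Condition (3) gives $d=1$. The standard Fejér kernel bound

$$\int_{-U}^U|\hat\mu|^2\le CU\sum_I\mu(I)^2$$

then shows that $c$ is diffuse in both models. The argument of §C.2 applies. ∎

### D.2. Proof of Theorem 4.2

In each example there are two actions, $a$ and $b$.

(1) Let $X_a$ be uniform on $\{0,r,2,\dots,m-1\}$, and let $X_b$ be uniform on $\{0,m-1\}$. Since $\gamma<1/m$, we have

$$\min(r,2-r)>\frac{(m-1)\gamma}{1-\gamma}$$

for $r$ near $1$. Sequences of rewards, padded with zeros if finite, are then ordered lexicographically by return. So no comparison depends on $r$. However, $\mathbb EX_a-\mathbb EX_b=(r-1)/m$ changes sign at $r=1$.

(2) Let $X_a=1+\epsilon U$ and $X_b=rB+\epsilon U$. Here $U$ is uniform on $[-1,1]$, and $B$ is an independent Bernoulli variable with mean $1/r_0$. The difference of the returns of two fragments of length at most $L$ has the form $Y_1+rY_2+\epsilon Y_3$. The joint distribution of the $Y_i$ does not depend on $r$. Moreover, $|Y_3|\le2/(1-\gamma)$, and $(Y_1,Y_2)$ lies in a finite set that depends only on $L$ and $\gamma$.

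Choose $r_0>1$ such that $y_1+r_0y_2\ne0$ for every nonzero pair in this set. For small $\epsilon$ and $r=r_0\pm\epsilon$, the difference has the sign of $Y_1+r_0Y_2$, unless $Y_1=Y_2=0$, when it has the sign of $Y_3$. Both choices of $r$ thus give the same comparisons. But $\mathbb EX_b-\mathbb EX_a=\pm\epsilon/r_0$.

(3) Use the rewards of (2) at $o$. Let both actions lead to an absorbing state, where every reward is distributed as $\epsilon U$. The pair $(Y_1,Y_2)$ now lies in a fixed finite set for paths of all lengths, so the same argument applies.

*Tails.* Let $p$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Take one state, and let $X_b$ have density $p(x-1)$ in both models. Let $X_a$ have density $p(x)$ in one model and $p(x)(1+\cos\theta x)$ in the other. Choose $\theta$ so large that $\gamma(\theta-1)>1$ and $\gamma(\theta+1)<\theta-1$. All moments are finite, and the models are non-trivial and not related by scaling.

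On the positive half-line, the two versions of $\varphi_a$ are real, and differ only on $E=[\theta-1,\theta+1]$. Every reward has a characteristic function that vanishes there outside $[0,1]\cup E$. Consider (7) at a frequency $u>0$ for which some factor has its argument in $E$.

If either fragment has length at least two, a factor at an adjacent time vanishes in both models. Otherwise the product is real in both models, since $\varphi_b$ vanishes on $E$. Only the imaginary part of the product contributes to (7), so all margins agree. Ties have probability zero unless both fragments are empty, so all fragment comparisons agree. ∎
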